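# Optimal sup-norm bounds for relative uniform deviations of sample averages

Claude

*Autonomous unpublished manuscript*

Key words: relative deviations, majorizing measures, empirical risk minimization, minimax lower bounds.

**Abstract**

Bartlett and Lugosi (1998) bounded relative uniform deviations of $[0,1]$-valued functions using a sup-norm covering number at a single scale. We replace it by a power of the geometric mean of the covering numbers over scales, and more generally by a majorizing-measure functional. For every compact metric space of diameter one, we construct classes with Lipschitz dependence on that space for which the functional is necessary, up to universal constants. We also determine, up to such constants, the minimax excess loss as a function of the optimal loss, both for the worst Lipschitz loss on each such space and for the worst class of given sup-norm entropy under absolute loss.

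## 1 Introduction

Consider a class $\mathcal F$ of functions $f:\mathcal X\to[0,1]$ and i.i.d. observations $X_1,X_2,\ldots$ in $\mathcal X$. Write $P(f)=\mathbf Ef(X_1)$ and $P_n(f)=\frac1n\sum_{i\le n}f(X_i)$. A sample $x_1^m$ induces the distance $d_\infty(f,g)=\max_{i\le m}|f(x_i)-g(x_i)|$. Let $N_\infty(\mathcal F,x_1^m,t)$ be the least number of open $d_\infty$-balls of radius $t$, with arbitrary centers, that cover $\mathcal F$. Suprema and complexity measures are assumed measurable, and $K$ denotes a universal constant.

Extending a result of Vapnik and Chervonenkis (1974) for binary functions, Bartlett and Lugosi (1998) proved that for $n\ge1/\gamma^2$,

$$\mathbf P\left[\exists f:\ P(f)-P_n(f)>\gamma+\epsilon\sqrt{P(f)}\right]\le 2\,\mathbf EN_\infty(\mathcal F,X_1^{2n},\gamma/4)\,e^{-n\epsilon^2/4},\tag{1}$$

and likewise with $P$ and $P_n$ exchanged. We call $\gamma$ the slack. Portier (2026) has a version with the shatter coefficient of the subgraphs and a much weaker condition on $\gamma$. Both papers regard the use of $d_\infty$ as a drawback, and the related inequality of Pollard (1986) and Haussler (1992) needs only the empirical $L_1$ distance.

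We ask for the smallest factor in (1) that knowledge of $d_\infty$ can justify. It can be far smaller than the covering number. For all $n$ and $0\le\gamma\le1$, we bound the left side of (1) by

$$326\exp\left(4\int_{\gamma/256}^1\log\mathbf EN_\infty(\mathcal F,X_1^{2n},t)\,dt\right)e^{-n\epsilon^2/128}.$$

No such bound holds for empirical $L_q$ covering numbers with $q<\infty$. It follows from the inequality of Section 2, which keeps the exponent $n\epsilon^2/4$ and involves a functional $\Gamma_n(T,\gamma)$ of a metric space $T$.

Our main result, in Section 3, is a matching lower bound. For every compact $T$ of diameter one, every $n$ and every slack, $\Gamma_n$ is optimal up to universal constants for the worst class that depends on $T$ in a Lipschitz way. Individual classes may of course behave better.

Section 4 treats learning when the best loss in the class is at most $\ell$. For instance, suppose that the logarithm of the sup-norm covering number at scale $t$ is at most $t^{-p}$. Under absolute loss, the minimax excess loss of the worst such class has the following order, with constants depending only on $p$.

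| entropy exponent | excess loss |
|---|---|
| $0<p<1$ | $\sqrt{\ell/n}+1/n$ |
| $p=1$ | $\sqrt{\ell\log(e/\ell)/n}+\log(en)/n$ |
| $1<p<2$ | $\ell^{1-p/2}/\sqrt n+n^{-1/p}$ |
| $p=2$ | $\log(e+\ell\sqrt n)/\sqrt n$ |
| $p>2$ | $n^{-1/p}$ |

Theorem 2 of Bartlett and Lugosi gives $(\ell/n)^{1/(2+p)}+n^{-1/(1+p)}$. For $p<2$, localization in $L_2$ gives $\ell^{1/2-p/4}/\sqrt n+n^{-2/(2+p)}$ (see Panchenko, 2002; Bartlett, Bousquet and Mendelson, 2005; Xu and Zeevi, 2020). Applying the bound of Srebro, Sridharan and Tewari (2010) to the square root of the loss gives $\sqrt{\ell r}+r$ with $r=n^{-1/\max(1,p)}$, up to logarithms. Together with ordinary chaining, these yield the upper bounds in the table up to logarithms when $p\le1$ or $p\ge2$. For $1<p<2$ and $\ell=n^{-a}$ with $0<a<1/p$, they all lose a power of $n$.

The integral of the sup-norm entropy also appears in Doron-Arad, Mehalel and Mossel (2026), as an upper bound for noiseless online regression. Our partitions and trees follow Talagrand (1987, 2005); see also Borst et al. (2020). Trees of balls were used for lower bounds in metric spaces by Kleinberg, Slivkins and Upfal (2013). Hiding a path in a tree is studied by Arias-Castro et al. (2008).

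## 2 The inequality

Let $(T,d)$ be a totally bounded pseudometric space of diameter at most one, with closed balls $B(\theta,t)$. For a finitely supported probability measure $\pi$ on $T$, put

$$H_{\pi,\theta}(t)=\min\left\{n,\ \log\frac1{\pi(B(\theta,t))}\right\},\qquad0<t\le1.$$

For $\gamma\ge0$, let $\Gamma_n(T,\gamma)$ be the infimum of all $\Gamma$ for which some $\pi$ has the following property: for each $\theta$ there are measurable $H_1,H_2\ge0$ with

$$H_{\pi,\theta}\le H_1+H_2,\qquad\int_0^1H_1\le\Gamma,\qquad\int_0^1\sqrt{H_2/n}\le\gamma.\tag{2}$$

The two integrals are those of Talagrand's functionals $\gamma_1$ and $\gamma_2$. Clearly $\Gamma_n(T,\gamma)\le n$, and it is nonincreasing in $\gamma$. When $T$ is $\mathcal F$ with the distance $d_\infty$ on $x_1^{2n}$, we write $\Gamma_n(\mathcal F,x_1^{2n},\gamma)$.

Call a class $\{f_\theta:\theta\in T\}$ of $[0,1]$-valued functions *$T$-Lipschitz* if $|f_\theta(x)-f_{\theta'}(x)|\le d(\theta,\theta')$ for all $x,\theta,\theta'$. Taking the image of $\pi$ shows that such a class satisfies $\Gamma_n(\mathcal F,x_1^{2n},\gamma)\le\Gamma_n(T,\gamma)$.

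**Theorem 1** *For all $n\ge1$, $\gamma\ge0$, $\epsilon>0$ and $s\in(0,1]$,*

$$\mathbf P\left[\exists f:\ |P(f)-P_n(f)|>64\gamma+\epsilon\sqrt{\max(P(f),P_n(f))}\right]\le22\,\mathbf E\,e^{32s\Gamma_n(\mathcal F,X_1^{2n},\gamma)}\,e^{-sn\epsilon^2/4}.$$

**Proof.** We chain through lower envelopes, in the spirit of bracketing arguments (Ossiander, 1987). The links are then nonnegative, so they share the mass of $f$ among themselves.

In the first two steps, fix $x_1^{2n}$ and restrict all functions to these points. Fix $\Gamma>\Gamma_n(\mathcal F,x_1^{2n},\gamma)$ and a measure $\pi$ satisfying (2). Put $r_j=2^{-j}$.

STEP 1. For each $j\ge1$ there is a finite family of $[0,r_j]$-valued functions, with weights $w\ge0$ of sum at most one, such that every $f\in\mathcal F$ can be written as

$$f=\sum_{j\ge1}g_j,\qquad w(g_j)\ge\prod_{i\le j}\pi(B(f,r_i/4)),$$

with $g_j$ in the $j$th family.

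PROOF: For each $i\ge1$, partition $\mathcal F$ as follows. Among the unassigned functions choose $g$ maximizing $\pi(B(g,r_i/4))$. Form a cell from the unassigned functions in $B(g,r_i/2)$, give it weight $\pi(B(g,r_i/4))$, and repeat. The centers are more than $r_i/2$ apart, so the process stops and the weights sum to at most one. The cell of $f$ has diameter at most $r_i$ and weight at least $\pi(B(f,r_i/4))$.

Let $A_j$ be the cell of $f$ in the common refinement of the first $j$ partitions, weighted by the product of the $j$ weights. Define, pointwise,

$$f_0=0,\qquad f_j=\max\Big\{f_{j-1},\ \sup_{g\in A_j}g-r_j\Big\}.$$

By induction, $f_j\le g\le f_j+r_j$ for all $g\in A_j$. Hence $g_j=f_j-f_{j-1}$ lies between $0$ and $r_{j-1}-r_j=r_j$, and $\sum_jg_j=f$. The function $g_j$ depends only on $A_j$, so we may index the $j$th family by these cells and use their weights.

STEP 2. Let $\sigma_1,\ldots,\sigma_n$ be independent fair signs, and put

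$$Z(g)=\sum_{i\le n}\sigma_i\big(g(x_{n+i})-g(x_i)\big),\qquad S(g)=\sum_{i\le2n}g(x_i).$$

For $u\ge0$, with probability at least $1-2e^{-u}$, every $f\in\mathcal F$ satisfies

$$|Z(f)|\le64n\gamma+\sqrt{2S(f)(32\Gamma+\log4+u)}.$$

PROOF: If $0\le g\le r$, then $\sum_i(g(x_{n+i})-g(x_i))^2\le rS(g)$. So $|Z(g)|\le\sqrt{nrS(g)}$ always, and by Hoeffding's inequality $|Z(g)|>\sqrt{2rS(g)y}$ has probability at most $2e^{-y}$. By the union bound, with probability at least $1-2e^{-u}$,

$$|Z(g)|\le\sqrt{2r_jS(g)\big(\min\{n,\log(1/w(g))\}+j\log2+u\big)}$$

for all $j$ and all $g$ in the $j$th family.

Fix $f$, with $H_1,H_2$ as in (2). By Markov's inequality, each interval $(r_i/8,r_i/4]$ contains a point at which both $H_1$ and $\sqrt{H_2}$ are at most twice their averages over the interval. Let $\alpha_i,\beta_i$ be the values of $H_1,H_2$ at that point. Then

$$H_{\pi,f}(r_i/4)\le\alpha_i+\beta_i,\qquad\sum_ir_i\alpha_i\le16\Gamma,\qquad\sum_ir_i\sqrt{\beta_i}\le16\gamma\sqrt n.$$

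Using Step 1 and $S(g_j)\le2nr_j$, we get

$$|Z(f)|\le\sum_j\sqrt{2r_jS(g_j)\Big(\sum_{i\le j}\alpha_i+j\log2+u\Big)}+2\sqrt n\sum_jr_j\sum_{i\le j}\sqrt{\beta_i}.$$

Since $\sum_{j\ge i}r_j=2r_i$, the second term is at most $64n\gamma$. To the first term apply the Cauchy-Schwarz inequality, with $\sum_jS(g_j)=S(f)$, $\sum_jr_j=1$ and $\sum_jjr_j=2$.

STEP 3. We symmetrize by convexity, as in Panchenko (2003) and Portier (2026). With $0/0=0$, the function

$$\varphi(a,b)=\frac{n(|a-b|-64\gamma)_+^2}{2(a+b)}=\frac n2\sup_{z\ge0}\Big[2z(|a-b|-64\gamma)-z^2(a+b)\Big]$$

is convex on $[0,1]^2$. Let $P_n'$ be the average over $X_{n+1},\ldots,X_{2n}$, and put

$$W=\sup_f\varphi(P(f),P_n(f)),\qquad W'=\sup_f\varphi(P_n'(f),P_n(f)).$$

Then $W\le\mathbf E[W'\mid X_1^n]$.

Exchanging each pair $X_i,X_{n+i}$ at random preserves the law of $W'$. By Step 2, the probability over these exchanges that $W'>v$ is at most $\min\{1,8e^{32\Gamma-v}\}\le8e^{s(32\Gamma-v)}$. Let $\Gamma$ decrease to $\Gamma_n$ and average over the sample. This gives $\mathbf P[W'>v]\le Ae^{-sv}$ for all real $v$, where $A=8\,\mathbf Ee^{32s\Gamma_n}$. By Jensen's inequality,

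$$\mathbf P[W>v]\le\mathbf E(sW-sv+1)_+\le\mathbf E(sW'-sv+1)_+\le eAe^{-sv}.$$

The event in the theorem implies $W>n\epsilon^2/4$, and $8e<22$. □

**Corollary 1** *Let $H$ be nonincreasing on $(0,1]$ with $\log\mathbf EN_\infty(\mathcal F,X_1^{2n},t)\le H(t)$, and put $h=\min\{1,H/n\}$. For all $a\in[0,1]$ and $\epsilon>0$,*

$$\mathbf P\left[\exists f:\ |P(f)-P_n(f)|>256\int_0^a\sqrt h+\epsilon\sqrt{\max(P(f),P_n(f))}\right]\le326\exp\left(4n\int_a^1h-\frac{n\epsilon^2}{128}\right).$$

**Proof.** Write $N(t)=N_\infty(\mathcal F,X_1^{2n},t)$. The class contains a $2^{-j}$-net with at most $N(2^{-j-1})$ elements. Let $\pi$ spread mass $2^{-j}$ uniformly on this net for $1\le j\le J$, and place the remaining mass anywhere. With $\xi(t)=(\log N(t/4)-H(t/4))_+$, we have

$$H_{\pi,f}(t)\le nh(t/4)+\xi(t)+\log(2/t)+n\mathbf 1_{\{t<2^{-J}\}}.$$

Take $H_2(t)=nh(t/4)\mathbf 1_{\{t<4a\}}$ and $J$ large. For $\gamma=4\int_0^a\sqrt h$ this gives

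$$\Gamma_n(\mathcal F,X_1^{2n},\gamma)\le4n\int_a^1h+\int_0^1\xi+2.$$

By Jensen's inequality, $\mathbf E\exp\int_0^1\xi\le\int_0^1\mathbf Ee^{\xi}\le2$. Now apply Theorem 1 with $s=1/32$. □

The bound in the introduction is the case $a=\gamma/256$.

**Remark.** For $q<\infty$, Corollary 1 fails for empirical $L_q$ covering numbers $N_q$, whatever the constants. Let $\mathcal F$ consist of the indicators of all subsets of $k$ atoms, each of probability $1/n$. Fix $k$ and let $n\to\infty$. We always have $N_q(t)\le2^k$, and for each $t>0$ the zero function alone is a cover with probability tending to one. So $\int_0^1\log\mathbf EN_q(t)\,dt\to0$.

However, the number of unobserved atoms has mean at least $k/4$, so it exceeds $k/8$ with probability at least $1/7$. The indicator of these atoms then satisfies $P(f)-P_n(f)>\epsilon\sqrt{P(f)}$ with $n\epsilon^2=k/8$. For large $k$ this contradicts the case $a=0$. □

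## 3 The lower bound

**Theorem 2** *Let $T$ be a compact metric space of diameter one, let $n\ge1$ and $\gamma\ge0$, and suppose that $\Gamma=\Gamma_n(T,\gamma)>0$. Put $c=10^{-5}$. There are a $T$-Lipschitz class on a finite set and a distribution on that set such that*

$$\mathbf P\left[\exists f:\ P(f)-P_n(f)>c\gamma+\sqrt{\frac{c\Gamma}n}\sqrt{P(f)}\right]\ge c,$$

*and the same holds with $P$ and $P_n$ exchanged.*

Thus, if an inequality of the form (1) with slack $c\gamma$ and right side $Ae^{-\kappa n\epsilon^2}$ holds for all $T$-Lipschitz classes and all distributions, then $A\ge ce^{c\kappa\Gamma}$.

**Proof.** For $\lambda\in(0,1]$ define

$$\psi(y)=\min\left\{\frac y{n\lambda},\sqrt{\frac yn},1\right\},\qquad G_\lambda=\inf_\pi\sup_\theta\int_0^1\psi(H_{\pi,\theta}(t))\,dt.$$

The function $\psi$ is nondecreasing and concave with $\psi(0)=0$, hence subadditive. Splitting $H_{\pi,\theta}$ according to whether it exceeds $n\lambda^2$ shows that

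$$\Gamma_n(T,\gamma')\le n\lambda\gamma'\qquad\text{whenever }\gamma'>G_\lambda.\tag{3}$$

Also, $G_1=\Gamma_n(T,0)/n$. In Steps 1 to 3, $\lambda\in(0,1]$ and $0<\beta<G_\lambda$ are arbitrary.

STEP 1. There is a finite rooted tree whose leaves are points of $T$, and whose internal nodes $u$ have $k_u\ge2$ children and scales $r_u\in(0,1]$, such that:

(i) $r_v\le r_u/16$ whenever $v$ is an internal child of $u$;

(ii) two leaves with last common ancestor $u$ are at distance at least $r_u/9$;

(iii) $\sum_ur_u\psi(\log k_u)\ge\beta/11$ along every path from the root to a leaf.

PROOF: Since $\psi\le1$, passing to an $\eta$-net decreases $G_\lambda$ by at most $\eta$. We may therefore assume that $T$ is finite, still with diameter one.

Put $\tau_j=4^{-j}$, and choose $J$ with $\tau_J$ below the smallest positive distance in $T$. Set $V_j=0$ for $j\ge J$. For $0\le j<J$ define

$$V_j(\theta)=\max_C\Big[\tau_j\psi(\log|C|)+\min_{z\in C}V_{j+2}(z)\Big],$$

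where $C$ ranges over the nonempty subsets of $B(\theta,\tau_j)$ whose points are more than $\tau_{j+1}$ apart. Let $V$ be the largest value taken by $V_0$ or $V_1$. Two points at distance one show that $V\ge\psi(\log2)$.

Start where $V$ is attained and recursively take a maximizing set $C$ as the children. A node of level $j$ gets scale $\tau_j$, and its children have level $j+2$. All descendants of such a child lie within $\tau_{j+2}+\tau_{j+4}+\cdots=\tau_j/15$ of it, and $1/4-2/15>1/9$. After suppressing nodes with one child, we have (i) and (ii), and every path sum is at least $V$. It remains to prove that $G_\lambda\le11V$.

We build nested partitions, starting at level $0$ with the cell $T$ and any center. A cell of level $j<J$ lies within $\tau_j$ of its center and is split as follows. For $i=1,2,\ldots$, let $z_i$ maximize $V_{j+2}$ among its remaining points. The remaining points in $B(z_i,\tau_{j+1})$ form the $i$th subcell, with center $z_i$. Cells of level $J$ are singletons.

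Fix $\theta$. Let $\theta_j$ be the center of its cell of level $j$, with $\theta_{J+1}=\theta$, and let $i_j$ be the index of its subcell within that cell. Taking $C=\{z_1,\ldots,z_{i_j}\}$ and using the greedy choice, we obtain

$$V_j(\theta_j)\ge\tau_j\psi(\log i_j)+V_{j+2}(\theta_{j+1})\ge\tau_j\psi(\log i_j)+V_{j+2}(\theta_{j+2}).$$

Summing over $j$ gives $\sum_j\tau_j\psi(\log i_j)\le2V$.

Choose $\pi$ so that the $i$th subcell of every cell receives at least the fraction $1/(2i^2)$ of its mass. Then

$$H_{\pi,\theta}(t)\le\sum_{j<J:\ 2\tau_j>t}\log(2i_j^2).$$

By subadditivity,

$$\int_0^1\psi(H_{\pi,\theta})\le\sum_j2\tau_j\big(\psi(\log2)+2\psi(\log i_j)\big)\le\tfrac83V+8V\le11V.$$

STEP 2. We now construct the class. Put $\Delta=\beta/2000$ and, for each internal node,

$$\eta_u=\min\left\{1,\frac{\log k_u}n\right\},\qquad\delta_u=\max\{\lambda,\sqrt{\eta_u}\},\qquad m_u=\frac{\eta_u}{8\delta_u^2}\le\frac18.$$

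Then $m_u\delta_u=\psi(\log k_u)/8$. By (iii), the sum of $(r_u/22)m_u\delta_u$ along any path exceeds $\Delta$. Descending from the root and truncating when the sum reaches $\Delta$, we obtain $\rho_u\in[0,r_u/22]$ such that

$$\sum_u\rho_um_u\delta_u=\Delta\quad\text{along every path.}\tag{4}$$

Let $\mu$ be the largest path sum of $\rho_um_u$. Since $\delta_u\ge\lambda$, we have $\mu\le\Delta/\lambda$.

An observation $x$ consists of one bit $x_v$ for each node $v$ other than the root. Under $P$ the bits are independent, and $x_v$ has mean $m_u$, where $u$ is the parent of $v$. For a leaf $z$, define

$$f_z(x)=\mu+\sum_{u\to v}\rho_u(x_v-m_u),$$

summing over the edges on the path to $z$. Then $0\le f_z\le1$ and $P(f_z)=\mu$. If $z,z'$ have last common ancestor $u$, then (i) and (ii) give

$$|f_z-f_{z'}|\le\frac98\cdot\frac{16}{15}\cdot\frac{r_u}{22}\le\frac{r_u}{18}\le\frac12d(z,z').$$

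Therefore $f_\theta=\min\{1,\min_z(f_z+d(\theta,z))\}$ extends these functions to a $T$-Lipschitz class. If $z(\theta)$ is a leaf nearest to $\theta$, then $d(\theta,z)\ge\frac12d(z(\theta),z)$ for every leaf $z$, and so

$$f_\theta\ge f_{z(\theta)}.\tag{5}$$

Let $Q_z^\pm$ be obtained from $P$ by changing the mean of $x_v$ to $m_u(1\pm\delta_u)$ for each edge $u\to v$ on the path to $z$. By (4), $Q_z^\pm(f_z)=\mu\pm\Delta$.

STEP 3. In any finite rooted tree, attach independent variables $\Lambda_v\ge0$ to the edges $u\to v$, with $\mathbf E\Lambda_v=1$ and $\mathbf E\Lambda_v^2\le k_u^{1/7}$. Define $M_z=1$ at the leaves and $M_u=k_u^{-1}\sum_{v:u\to v}\Lambda_vM_v$ elsewhere. Then $\mathbf EM_u^2\le7/6$ for all $u$.

PROOF: The $k=k_u$ summands are independent with mean one. By induction and the inequality $k^{1/7}\le(k+6)/7$,

$$\mathbf EM_u^2\le1-\frac1k+\frac{7k^{1/7}}{6k}\le\frac76.$$

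To apply this, fix a sign and let $\Lambda_v$ be the likelihood ratio of $n$ copies of the changed bit $x_v$ against the unchanged bit. Under $P$,

$$\mathbf E\Lambda_v^2=\left(1+\frac{m_u\delta_u^2}{1-m_u}\right)^n\le\left(1+\frac{\eta_u}7\right)^n\le k_u^{1/7}.$$

Draw a leaf $z$ by descending from the root through uniformly chosen children. Then $M_{\rm root}$ is the density, with respect to $P^n$, of the resulting mixture of the laws $(Q_z^\pm)^n$.

STEP 4. Take $\lambda=\min\{1,\Gamma/(n\gamma)\}$, with $\lambda=1$ if $\gamma=0$, and $\beta=\Gamma/(2n\lambda)\ge\gamma/2$. We check that $\beta<G_\lambda$. If $\lambda=1$, then $G_1\ge\Gamma/n>\beta$. Otherwise $\beta=\gamma/2$, and $G_\lambda\le\beta$ would give $\Gamma\le\Gamma_n(T,3\gamma/4)\le3\Gamma/4$ by (3), which is impossible.

Under $Q_z^\pm$, the sample average $P_n(f_z)$ has mean $\mu\pm\Delta$ and variance at most

$$\frac2n\sum_u\rho_u^2m_u=\sum_u\frac{16}{n\eta_u}(\rho_um_u\delta_u)^2\le24\Delta^2,$$

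because $n\eta_u\ge\log2$. Let $E^\pm$ be the event that $\pm(P_n(f_z)-\mu)\ge\Delta/2$ for some leaf $z$. By Cantelli's inequality, it has probability at least $1/97$ under each $Q_z^\pm$, and so under the mixture. Step 3 and the Cauchy-Schwarz inequality show that its probability under $P$ is at least $(6/7)97^{-2}>c$.

On $E^\pm$, let $f$ be the function of such a leaf and put $D=|P_n(f)-P(f)|\ge\Delta/2$. Then

$$c\gamma\le0.08D,\qquad c\Gamma/n=0.04\lambda\Delta\le0.08\lambda D,\qquad\lambda\max(P(f),P_n(f))\le\Delta+D\le3D.$$

Hence

$$c\gamma+\sqrt{c\Gamma\max(P(f),P_n(f))/n}\le(0.08+\sqrt{0.24})D<D.$$

The two signs give the two assertions. □

We can now say exactly when the slack may be dropped.

**Corollary 2** *Let $T$ be a compact metric space of diameter one. The following are equivalent.*

*(a) There are $A,\kappa>0$ such that $\mathbf P[\exists f:P(f)-P_n(f)>\epsilon\sqrt{P(f)}]\le Ae^{-\kappa n\epsilon^2}$ for all $T$-Lipschitz classes, all distributions, and all $n$ and $\epsilon>0$.*

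*(b) Some Borel probability measure $\pi$ on $T$ satisfies $\sup_\theta\int_0^1\log(1/\pi(B(\theta,t)))\,dt<\infty$.*

**Proof.** By Theorems 1 and 2, (a) means that $\sup_n\Gamma_n(T,0)<\infty$. Given (b), move the mass of $\pi$ to a $1/n$-net. The integrals truncated at $n$ grow by at most one, so (a) follows.

Conversely, take nearly optimal measures $\pi_n$ and a subsequence converging weakly to some $\pi$. Along it, $\pi(B)\ge\limsup\pi_n(B)$ for closed balls $B$, and Fatou's lemma gives (b). □

Together with Theorem 2, the next example shows that Corollary 1 is optimal up to constants for every entropy bound $H\ge\log2$.

**Proposition 1** *Let $H:(0,1]\to[\log2,\infty)$ be nonincreasing and $h=\min\{1,H/n\}$. There is a finite metric space $T$ of diameter one such that every $T$-Lipschitz class has sup-norm covering numbers at most $e^{H(t)}$, and*

$$\Gamma_n\left(T,\frac16\int_0^a\sqrt h\right)\ge\frac n{12}\int_a^1h\qquad\text{for all }a\in[0,1].$$

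**Proof.** Put $b_{-1}=0$ and, for $j\ge0$,

$$b_j=\lfloor nh(2^{-j})/\log2\rfloor,\qquad e_j=b_j-b_{j-1}.\tag{6}$$

Then $1\le b_j\le2n$ and $nh(2^{-j})/2\le b_j\log2\le nh(2^{-j})$. Only finitely many $e_j$ are nonzero.

Let $T=\prod_j\{0,1\}^{e_j}$, with distance $2^{-j}$ between points that first differ in block $j$. For $2^{-j-1}<t\le2^{-j}$, fixing blocks $0,\ldots,j$ gives a cover of size $2^{b_j}\le e^{H(t)}$.

Given $\pi$, choose the blocks of $\theta$ successively so as to retain the least mass. Then $H_{\pi,\theta}(t/2)\ge nh(t)/2$ for $t<1$. Let $D=\int_0^a\sqrt h$. If (2) holds with $\gamma=D/6$, it follows that $h=h_1+h_2$ with $h_1,h_2\ge0$ and

$$I:=\int_0^1h_1\le4\Gamma/n,\qquad\int_0^1\sqrt{h_2}\le D/2.$$

If $a=0$, then $\int_0^1h=I$. Otherwise $D\le\sqrt{aI}+D/2$, so $D^2\le4aI$. Since $\sqrt{h(a)}\le D/a$, we get $\int_a^1h\le I+\sqrt{h(a)}\,D/2\le3I$. □

## 4 Application for learning

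Suppose that a decision $\theta$ incurs a loss $l(\theta,Z)\in[0,1]$ on an observation $Z$. Put $L(\theta)=\mathbf El(\theta,Z)$ and $L^*=\inf_\theta L(\theta)$. Let $\theta_n$ minimize the average loss $L_n(\theta)$ over $n$ i.i.d. observations. When the decisions form a metric space $T$, call the loss $T$-Lipschitz if the class $\{l(\theta,\cdot)\}$ is. Define

$$R_n(T,\ell)=\inf_{\gamma\ge0}\left\{\gamma+\sqrt{\frac{\ell\,\Gamma_n(T,\gamma)}n}+\frac{\Gamma_n(T,\gamma)}n\right\}.$$

**Theorem 3** *Let $T$ be a compact metric space of diameter one, $n\ge1$ and $\ell\in[0,1]$.*

*(a) For every $T$-Lipschitz loss, every distribution with $L^*\le\ell$ and every $w>0$, with probability at least $1-e^{-w}$,*

$$L(\theta_n)-L^*\le K\left(R_n(T,\ell)+\sqrt{\ell w/n}+w/n\right).$$

*(b) There is a $T$-Lipschitz loss such that, for every possibly randomized rule $\hat\theta$ with values in $T$, some distribution with $L^*\le\ell$ satisfies*

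$$\mathbf P\left[L(\hat\theta)-L^*\ge R_n(T,\ell)/8000\right]\ge1/6.$$

**Proof.** We first show that

$$\sqrt{\ell/n}+1/n\le14R_n(T,\ell).\tag{7}$$

For any $\pi$, one of two points at distance one has $H_{\pi,\theta}\ge\log2$ on $(0,1/2)$. So $H_1$ or $H_2$ in (2) is at least $\frac12\log2$ on a set of measure $1/4$. Thus $\Gamma_n(T,\gamma)\ge1/12$ or $\gamma\ge1/(7\sqrt n)$, and (7) follows.

(a) Suppose that $|L-L_n|\le g+\epsilon\sqrt{\max(L,L_n)}$ for all decisions. Solving the quadratic inequality gives $|\sqrt L-\sqrt{L_n}|\le\sqrt g+\epsilon$. Hence, for any $\theta$, the square roots of $L_n(\theta)$, $L_n(\theta_n)$ and $L(\theta_n)$ are all at most $\sqrt{L(\theta)}+2(\sqrt g+\epsilon)$. Adding the deviations at $\theta$ and $\theta_n$ and letting $L(\theta)\to L^*$, we obtain

$$L(\theta_n)-L^*\le2\epsilon\sqrt{L^*}+4g+6\epsilon^2.\tag{8}$$

By Theorem 1, the supposition holds with probability at least $1-e^{-w}$ when $g=64\gamma$ and $n\epsilon^2=4(32\Gamma_n(T,\gamma)+\log22+w)$. Now optimize over $\gamma$ and use (7).

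(b) Put $\beta=R_n(T,\ell)/4$ and $\lambda=\beta/(\beta+\ell)$. If $G_\lambda\le\beta$, then (3) gives $R_n(T,\ell)\le\beta+\sqrt{\ell\lambda\beta}+\lambda\beta\le3\beta$, a contradiction. So Steps 1 to 3 of the proof of Theorem 2 apply.

Take $l(\theta,x)=f_\theta(x)$, and draw the data from $Q_z^-$ with $z$ the random leaf. Then

$$L^*\le\mu-\Delta\le\Delta(1/\lambda-1)=\Delta\ell/\beta\le\ell.$$

Let the root have $k$ children, and let $\hat v$ be the one on the path to $z(\hat\theta)$. The probability that the path to $z$ also passes through $\hat v$ is

$$\frac1k\mathbf E_P[\Lambda_{\hat v}M_{\hat v}]\le\frac1k\Big(\sum_v\mathbf E_P[\Lambda_v^2M_v^2]\Big)^{1/2}\le\Big(\frac76k^{-6/7}\Big)^{1/2}<\frac56,$$

where the sum is over the children of the root. Otherwise the two paths share no edge, and (5) gives $L(\hat\theta)\ge\mu\ge L^*+\Delta$. Some fixed leaf $z$ therefore has the required property. □

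**Remark.** The only probabilistic tool in part (a) was Theorem 1. So, for the worst Lipschitz loss, the form of (1) costs only a constant factor once the covering number is replaced by $e^{K\Gamma_n}$. □

The loss in Theorem 3(b) was built for the purpose. Under an entropy bound, absolute loss is already the hardest, even for rules that may leave the class. In what follows $Z=(X,Y)$, the decisions are functions $f\in\mathcal F$, and $f_n$ is an empirical loss minimizer.

**Theorem 4** *Let $H:(0,1]\to[\log2,\infty)$ be nonincreasing, $n\ge1$, $\ell\in[0,1]$ and $h=\min\{1,H/n\}$. Put*

$$\Phi=\int_0^\ell\sqrt h+\sqrt{\ell\int_\ell^1h}+\int_\ell^1h.$$

*(a) If the class $\mathcal L$ of $[0,1]$-valued losses satisfies $\log\mathbf EN_\infty(\mathcal L,Z_1^{2n},t)\le H(t)$ for all $t$, and $L^*\le\ell$, then $\mathbf EL(f_n)-L^*\le K\Phi$.*

*(b) For the loss $|f(x)-y|$, there is a finite class $\mathcal F$ of $[0,1]$-valued functions, with sup-norm covering numbers at most $e^{H(t)}$, that has the following property. For every rule $\hat f$, whose output may be any real function, some distribution with $Y\in[0,1]$ and $L^*\le\ell$ satisfies $\mathbf EL(\hat f)-L^*\ge\Phi/K$.*

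**Proof.** For (a), combine (8) with Corollary 1 at $a=\ell$, and integrate the tail. This gives $K(\Phi+\sqrt{\ell/n}+1/n)$. Since $h\ge(\log2)/n$, the last two terms are at most a constant times $\Phi$.

For (b) we give two constructions, using $b_j$ and $e_j$ from (6). Let $J$ be the largest integer with $2^{-J}\ge\ell/2$. If $\ell=0$, put $J=\infty$ and $b_J=\max_jb_j$. Define $I=\frac1n\sum_{j\le J}2^{-j}e_j$. Summation by parts gives

$$I\ge\max\left\{\frac1n,\ \frac{\ell b_J}{2n},\ \frac14\int_\ell^1h\right\}.\tag{9}$$

STEP 1. There is a class as in (b) with minimax excess loss at least $\frac3{128}\sqrt{I(I+\ell)}$.

PROOF: This is a multiscale form of the hypercube argument used by Devroye and Lugosi (1995). The domain has a block of $e_j$ points for each $j\le J$, and one further point at which all functions and labels vanish. Let $\mathcal F$ contain all functions with values in $\{0,2^{-j}\}$ on block $j$. The covering bound follows as in Proposition 1.

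Put $\delta=\sqrt{I/(I+\ell)}$, and give each point of a block probability $q=1/(8n\delta^2)$. By (9) and $b_J\le2n$, their total mass is at most $1/2$. The further point gets the rest.

Choose $f\in\mathcal F$ uniformly. At a point $x$ of block $j$, let $Y=f(x)$ with probability $(1+\delta)/2$, and $Y=2^{-j}-f(x)$ otherwise. Then $L^*=nIq(1-\delta)/2\le\ell$. We may clip $\hat f(x)$ to $[0,2^{-j}]$, after which the point $x$ contributes $q\delta|\hat f(x)-f(x)|$ to the excess loss.

Two targets differing only at $x$ give sample distributions with Hellinger affinity at least $(1-q\delta^2)^n\ge7/8$. The minimum of their densities therefore has integral at least $\frac12(7/8)^2\ge3/8$. It follows that $\mathbf E|\hat f(x)-f(x)|\ge\frac3{16}2^{-j}$. Summing over $x$ gives $\frac3{16}q\delta nI=\frac3{128}I/\delta$, as claimed.

STEP 2. If $\ell>0$, there is a class as in (b) with minimax excess loss at least $\frac1{43}\int_0^\ell\sqrt h-\ell/\sqrt n$.

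PROOF: Take a tree with successive branching numbers $k_J=2^{b_J}$ and $k_j=2^{e_j}$ for $j>J$, omitting the levels with $k_j=1$. Let $x$ consist of one sign $x_v$ for each node other than the root. For a leaf $z$ whose path passes through the nodes $v_j$, put

$$f_z(x)=\frac\ell2+\sum_j2^{-j-2}x_{v_j}\in[0,\ell].$$

Truncating the sum after level $j$ leaves at most $2^{b_j}$ functions, with error at most $2^{-j-2}$. So the covering bound holds.

Write $Y=\ell(1+y)/2$, where $y$ is a sign. Under $P$, all signs are independent and fair. Let $Q_z$ have density $\prod_j(1+\delta_jyx_{v_j})$ with respect to $P$, where $\delta_j=\sqrt{(\log k_j)/(14n)}$. For $g\in[0,\ell]$ we have $|g-Y|=\ell/2-y(g-\ell/2)$. Hence, under $Q_z$,

$$L^*\le\frac\ell2-\sum_j2^{-j-2}\delta_j\le\frac\ell2-\frac1{43}\int_0^\ell\sqrt h.$$

The last inequality holds because

$$2\sum_{j\ge J}2^{-j}\sqrt{\log k_j}\ge\sum_{j\ge J}2^{-j}\sqrt{b_j\log2}\ge\sqrt{n/2}\int_0^\ell\sqrt h.$$

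Now choose $z$ uniformly. Let $M^{(m)}$ be the density of $m$ observations from the mixture, and put $\nu_m=\mathbf E_P(M^{(m)})^2$. The products $yx_v$ are independent under $P$, and $(1+\delta_j^2)^{2n}\le k_j^{1/7}$. So Step 3 of the proof of Theorem 2 gives $\nu_{2n}\le7/6$.

Moreover, $\nu_m\ge1$ is an average, over pairs of leaves, of $m$th powers of positive numbers. It is therefore convex in $m$. Since $M^{(m)}$ is a martingale under $P$,

$$\mathbf E_P\big(M^{(n+1)}-M^{(n)}\big)^2=\nu_{n+1}-\nu_n\le\frac{\nu_{2n}-\nu_n}n\le\frac1{6n}.$$

Clip $\hat f$ to $[0,\ell]$, and let $U=y(\hat f(x)-\ell/2)$ be evaluated at observation $n+1$. Then $|U|\le\ell/2$ and $\mathbf E_P[M^{(n)}U]=0$. Consequently

$$\mathbf EL(\hat f)=\frac\ell2-\mathbf E_P\big[(M^{(n+1)}-M^{(n)})U\big]\ge\frac\ell2-\frac\ell{\sqrt n},$$

which proves Step 2.

By (9), the bound of Step 1 dominates, up to a constant, both $\ell/\sqrt n$ and the last two terms of $\Phi$. The harder of the two classes thus has minimax excess loss at least $\Phi/K$. □

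**Remark.** Evaluating $\Phi$ for $H(t)=t^{-p}$ gives the table in the introduction. The classes in our lower bounds depend on $n$ and on $\gamma$ or $\ell$, and we have not optimized the numerical constants. □

## References

Arias-Castro, E., Candès, E., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Annals of Statistics*, 36:1726–1757.

Bartlett, P., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics*, 33:1497–1537.

Bartlett, P. and Lugosi, G. (1998). An inequality for uniform deviations of sample averages from their means. Manuscript. Journal version: *Statistics and Probability Letters*, 44:55–62, 1999.

Borst, S., Dadush, D., Olver, N., and Sinha, M. (2020). Majorizing measures for the optimizer. arXiv:2012.13306.

Devroye, L. and Lugosi, G. (1995). Lower bounds in pattern recognition and learning. *Pattern Recognition*, 28:1011–1018.

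Doron-Arad, I., Mehalel, I., and Mossel, E. (2026). Online realizable regression and applications for ReLU networks. arXiv:2602.19172.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100:78–150.

Kleinberg, R., Slivkins, A., and Upfal, E. (2013). Bandits and experts in metric spaces. arXiv:1312.1277.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15:897–919.

Panchenko, D. (2002). Some extensions of an inequality of Vapnik and Chervonenkis. *Electronic Communications in Probability*, 7:55–65.

Panchenko, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability*, 31:2068–2081.

Pollard, D. (1986). Rates of uniform almost sure convergence for empirical processes indexed by unbounded classes of functions. Manuscript.

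Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

Srebro, N., Sridharan, K., and Tewari, A. (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Mathematica*, 159:99–149.

Talagrand, M. (2005). *The Generic Chaining.* Springer-Verlag, Berlin.

Vapnik, V. and Chervonenkis, A. (1974). *Theory of Pattern Recognition.* Nauka, Moscow. (In Russian.)

Xu, Y. and Zeevi, A. (2020). Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186.
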